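# Transducing Language Models: A Short Proof of Correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing a language model's output through a string-to-string function yields a new language model. Snæbjarnarson et al. (2026a) compute its prefix probabilities by a breadth-first search over source strings, and their main theorem says that the search terminates with the optimal prefix decomposition. We give a short proof from a single formula for the contents of the queue. The proof applies to arbitrary functions and also covers the recursive initialization in their pseudocode, which the original argument does not treat. For that recursion, the published termination hypothesis is too weak: we give a counterexample and the exact condition.

## 1 Introduction

A language model assigns probabilities to strings in one set of units, and its user often needs another, such as bytes, words or amino acids. Snæbjarnarson et al. (2026a), building on Vieira et al. (2025), describe the change of units by a function $f$. The probability that the converted text begins with $y$ is then a sum over a usually infinite set of source strings, the *precover* of $y$. Their algorithm `decompose` compresses this set into a *quotient* and a *remainder*.

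Their Theorem 5.1 states that if the precover admits a finite decomposition, the algorithm's checks are exact and nothing is pruned, then `decompose` terminates and returns the optimal decomposition. Their proof verifies three properties of the output in turn: prefix-freeness, validity and maximality. Validity takes an induction, a reverse inclusion and a disjointness argument, and maximality depends on the order in which strings are processed. Termination is asserted in one sentence.

This work computes the queue instead. After $n$ rounds it equals
$$T\cap S\mathcal X^n,$$
where $S$ is the initial queue, $\mathcal X$ is the source alphabet, and $T$ is a fixed prefix-closed set. The output and termination are both read off this formula (§5). None of the three properties needs a separate verification, and the order of processing plays no role.

One point in the statement needs correcting. The original proof analyzes a search that starts from the empty string, whereas the printed pseudocode first calls itself on a shorter target. For the search from the empty string, we prove the theorem as stated. For the printed recursion, we prove the same conclusion whenever the inner call returns. That call can fail to return under the stated hypothesis (Example 2), and Corollary 5.2 says exactly when this happens. In §6, which the main proof does not use, we also shorten the proof of their finiteness criterion. Related work is discussed in §A.

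## 2 Background

**Strings.** Let $\mathcal X$ and $\mathcal Y$ be finite, non-empty alphabets, and let $\varepsilon$ be the empty string. We write $x\preceq z$ if $x$ is a **prefix** of $z$, and then say that $z$ **extends** $x$. The prefix is **strict** if $x\ne z$. Sets of strings are concatenated elementwise, and $\mathcal X^n$ is the set of strings of length $n$.

**Cylinders.** For $Z\subseteq\mathcal X^*$, the **cylinder** $\langle Z\rangle=Z\mathcal X^*$ consists of all extensions of strings in $Z$. We abbreviate $\langle\{x\}\rangle$ to $\langle x\rangle$.

**Language models.** A **language model** $p_{\mathcal X}$ is a probability distribution on $\mathcal X^*$. Its **prefix probability** $\overrightarrow{p_{\mathcal X}}(x)$ is the total probability of $\langle x\rangle$.

## 3 Transduced Language Models

Fix any function $f\colon\mathcal X^*\to\mathcal Y^*$. The **transduced language model** $p_{\mathcal Y}$ is the distribution of $f(X)$ for $X\sim p_{\mathcal X}$. Its prefix probability at $y$ is the $p_{\mathcal X}$-probability of the **precover**
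$$\mathcal P(y)=\{x\in\mathcal X^* : y\preceq f(x)\}.$$
A source string is **live** for $y$ if it has an extension, possibly itself, in $\mathcal P(y)$.

## 4 Decomposing the Precover

The definitions in this section are due to Snæbjarnarson et al. (2026a). We begin with one of their examples.

**Example 1.** Let $f$ rewrite every occurrence of `bad` as `ungood`, and take the target `ba`. The precover consists of `ba` itself and all extensions of the strings $\mathtt{ba}\,c$, where $c$ is any symbol other than `d`. The strings $\mathtt{ba}\,c$ form the quotient, and `ba` forms the remainder.

**The optimal decomposition.** Let $\mathcal C(y)=\{x:\langle x\rangle\subseteq\mathcal P(y)\}$. This subset of $\mathcal P(y)$ is closed under extension. The **optimal prefix decomposition** consists of the **quotient** and the **remainder**,
$$\mathcal Q(y)=\{x\in\mathcal C(y): \text{no strict prefix of $x$ is in }\mathcal C(y)\},\qquad \mathcal R(y)=\mathcal P(y)\setminus\mathcal C(y).\tag{1}$$
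Each string in $\mathcal C(y)$ extends exactly one string of $\mathcal Q(y)$, namely its shortest prefix in $\mathcal C(y)$. Hence
$$\mathcal P(y)=\langle\mathcal Q(y)\rangle\sqcup\mathcal R(y),\qquad 
\overrightarrow{p_{\mathcal Y}}(y)=\sum_{x\in\mathcal Q(y)}\overrightarrow{p_{\mathcal X}}(x)+\sum_{x\in\mathcal R(y)}p_{\mathcal X}(x).\tag{2}$$

**Finite decompositions.** We say that $\mathcal P(y)$ **admits a finite decomposition** if $\mathcal P(y)=\langle A\rangle\cup B$ for some finite sets $A$ and $B$. This is the weakest reading of the hypothesis: the union need not be disjoint, and $(A,B)$ need not be optimal.

## 5 Algorithms

Figure 1 restates the algorithm of Snæbjarnarson et al. (2026a, Fig. 2) without pruning, with its main loop named `search`. The elements of the initial queue $S$ are called **seeds**. Throughout, the three checks are exact:

1. `is_cylinder(x, y)` holds if and only if $x\in\mathcal C(y)$.
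2. `is_member(x, y)` holds if and only if $x\in\mathcal P(y)$.
3. `is_live(x, y)` holds if and only if $x$ is live for $y$.

```
def search(S, y):
  q ← S;  Q ← ∅;  R ← ∅
  while q ≠ ∅:                      # one round
    q' ← ∅
    for x in q:
      if is_cylinder(x, y):
        Q.add(x);  continue
      if is_member(x, y): R.add(x)
      for a in 𝒳:
        if is_live(xa, y): q'.add(xa)
    q ← q'
  return (Q, R)

def decompose(y):
  if y = ε: return search({ε}, y)
  (Q', R') ← decompose(y without its last symbol)
  return search(Q' ∪ R', y)
```

*Figure 1: The decomposition algorithm. The queues and the outputs are sets.*

**Theorem 5.1 (Correctness).** *Let $S$ be either $\{\varepsilon\}$ or a finite set of the form $\mathcal Q(u)\cup\mathcal R(u)$ with $u\preceq y$. Then* `search(S, y)` *terminates if and only if $\mathcal P(y)$ admits a finite decomposition, and in that case it returns $(\mathcal Q(y),\mathcal R(y))$.*

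*Proof.* We drop the argument $y$. Let $T$ be the set of live strings with no strict prefix in $\mathcal C$; it is closed under taking prefixes. Since strings of $\mathcal P$ are live and $\mathcal C$ is closed under extension,
$$\mathcal Q=T\cap\mathcal C,\qquad \mathcal R=T\cap(\mathcal P\setminus\mathcal C),\qquad xa\in T\iff x\notin\mathcal C\text{ and }xa\text{ is live},\tag{3}$$
for all $x\in\mathcal X^*$ and $a\in\mathcal X$.

*Seeds.* Every string of $\mathcal P$ extends a seed, and no seed has a strict prefix in $\mathcal C$. This is clear for $S=\{\varepsilon\}$. Otherwise it follows from (1) and (2) for $u$, because $\mathcal P\subseteq\mathcal P(u)$ and $\mathcal C\subseteq\mathcal C(u)$. Seeds that are not live are neither recorded nor extended, so we may delete them. Then $S\subseteq T$ and $\mathcal P\subseteq\langle S\rangle$.

*Output.* By the equivalence in (3), a round replaces $q$ with $T\cap q\mathcal X$. As $T$ is prefix-closed, the queue after $n$ rounds is, by induction,
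$$q_n=T\cap S\mathcal X^n.\tag{4}$$
The strings examined are therefore those of $T\cap\langle S\rangle$. Since $\mathcal C\subseteq\mathcal P\subseteq\langle S\rangle$, the checks put exactly $T\cap\mathcal C=\mathcal Q$ into `Q` and exactly $T\cap(\mathcal P\setminus\mathcal C)=\mathcal R$ into `R`. Each round is finite, so a terminating run returns $(\mathcal Q,\mathcal R)$ and this decomposition is finite.

*Termination.* Conversely, let $\mathcal P=\langle A\rangle\cup B$ with $A$ and $B$ finite, and let $n$ exceed the length of every string in $A\cup B$. Any $x\in q_n$ has length at least $n$ and has an extension in $\mathcal P$. That extension is too long to be in $B$, so it has a prefix in $A\subseteq\mathcal C$. This prefix is shorter than $x$, so it is a strict prefix of $x$, contradicting $x\in T$. Hence $q_n=\emptyset$. ∎

The case $S=\{\varepsilon\}$ is the original theorem for the search that its proof analyzes. The other case handles the recursion.

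**Corollary 5.2 (The recursion).** `decompose(y)` *terminates if and only if $\mathcal P(u)$ admits a finite decomposition for every $u\preceq y$, and in that case it returns $(\mathcal Q(y),\mathcal R(y))$.*

*Proof.* Induct on $|y|$, applying Theorem 5.1 to the last call of `search`. ∎

The condition on the shorter targets does not follow from the condition on $y$.

**Example 2.** Let $\mathcal X=\{\mathtt a\}$ and $\mathcal Y=\{\mathtt b\}$, and define
$$f(\varepsilon)=\mathtt{bb},\qquad f(\mathtt a^n)=\mathtt b\ \text{ for even }n\ge2,\qquad f(\mathtt a^n)=\varepsilon\ \text{ for odd }n.$$
This function is constant on each of three regular sets, so a finite-state transducer realizes it. The precover $\mathcal P(\mathtt{bb})=\{\varepsilon\}$ is finite. However, `decompose(bb)` calls `decompose(b)`, and $\mathcal P(\mathtt b)$ is the set of strings of even length. For the target `b`, every string is live and $\mathcal C(\mathtt b)$ is empty. The queue after $n$ rounds is thus $\{\mathtt a^n\}$, and the call never returns.

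**Keeping the original hypothesis.** The original algorithm is memoized, which allows a one-line repair. Seed the search from the stored result for the shorter target if there is one, and from $\{\varepsilon\}$ otherwise. By Theorem 5.1 and induction on the calls, every stored result is a finite optimal decomposition. The repaired algorithm therefore satisfies the original statement with no extra hypothesis. When the prefixes of a target are queried from left to right, it runs the same searches as Figure 1.

## 6 Sufficient Conditions for Finite Decompositions

Snæbjarnarson et al. (2026a, Lemma 6.1) give conditions under which every target has a finite decomposition, so that Corollary 5.2 always applies. Their proof uses a tree of paths and Kőnig's lemma. A pumping argument is shorter and gives a length bound.

A **finite-state transducer** is a finite directed graph with designated initial and accepting states. Each arc reads an element of $\mathcal X\cup\{\varepsilon\}$ and writes an element of $\mathcal Y\cup\{\varepsilon\}$. It **realizes** $f$ if the input–output pairs of its paths from initial to accepting states are exactly the pairs $(x,f(x))$.

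Consider the input–output pairs of the paths from a state $s$ to accepting states. We call $s$ **IP-universal** if every source string occurs as an input, and say that $s$ has **finite closure** if there are finitely many pairs. The **safe** states are obtained by starting with these two kinds and repeatedly adding any state whose successors are all already safe.

**Lemma 6.1.** *Let $f$ be realized by a transducer with $m$ states. Suppose that (i) every cycle writes at least one symbol and (ii) every state is safe. Then, for every $y$, all strings of $\mathcal Q(y)\cup\mathcal R(y)$ are shorter than $k=m(|y|+1)$.*

*Proof.* Let $z\in\mathcal P(y)$ have length at least $k$. By (1), it suffices to find a strict prefix of $z$ in $\mathcal C(y)$. Take an accepting path that reads $z$, and cut its first $k$ arcs into $|y|+1$ blocks of $m$ arcs. Each block contains a cycle, so it writes a symbol by (i). Since $y\preceq f(z)$, the output of the first $|y|$ blocks already begins with $y$.

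Choose a cycle in the last block, and let $s$ be a state on it that became safe earliest. It was not added on account of its successors, since one of them lies on the cycle. It does not have finite closure, since repeating the cycle and then finishing the path gives arbitrarily long outputs. So $s$ is IP-universal.

Let $x$ be the input read before the arc of this cycle that leaves $s$. Then $x\preceq z$ and $|x|<k\le|z|$. From $s$, the path can be completed to an accepting path on any further input $w$, and its output begins with $y$. Thus $y\preceq f(xw)$ for every $w$, that is, $x\in\mathcal C(y)$. ∎

## 7 Conclusion

The decomposition algorithm walks through one prefix-closed set of source strings, and the quotient and remainder are the parts of that set selected by two of its checks. Writing down the queue proves correctness and termination for both initializations. It also shows that the recursive version needs finiteness at every prefix of the target, while the search from the empty string needs it only at the target itself.

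## A Related Work

The algorithm, the correctness claim and the conditions of Lemma 6.1 are due to Snæbjarnarson et al. (2026a). Theirs is the closest earlier proof, and the only one we know for this theorem. It already uses the fact that a branch of the search stops at its first string in $\mathcal C(y)$. Example 2 adapts the parity example in their §E, where it illustrates an infinite remainder.

Vieira et al. (2025) treat functions for which each additional source symbol strictly extends the output. In that case the remainder is empty. Their Eq. (12) describes the quotient by testing a string and its longest strict prefix, and the equivalence in (3) is a test of the same kind.

Snæbjarnarson et al. (2026b) replace pruning with unbiased sampling, and cite the original theorem for the halting of a call. Their Lemma 3.1 gives a backward recursion for the probability mass that the search accumulates. In their §3.3, they state that a full run of their sampler halts when the decomposition is finite at every target prefix, so the sufficient condition in Corollary 5.2 appears there. The corollary adds that this condition is necessary without pruning, and Example 2 shows that it is stronger than the original hypothesis.

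The ingredients from language theory are classical. An extension-closed set $C$ is generated by the prefix-free set $C\setminus C\mathcal X$ (Berstel et al., 2010, Ch. 3). Sets $\langle A\rangle\cup B$ with $A$ and $B$ finite are the *reverse definite* languages (Ginzburg, 1966; Brzozowski & Liu, 2012), and our termination step is the familiar observation that a prefix of bounded length decides membership in them. The cycle argument in §6 is ordinary pumping (Rabin & Scott, 1959). Our contribution is to organize the correctness proof around (4), which treats both initializations at once.

## B Limitations

**Scope.** Like the original theorem, Theorem 5.1 assumes exact checks and no pruning. It does not verify an implementation of the checks or the optimized variants of the algorithm.

**The printed recursion.** Read literally for the recursive pseudocode, the original termination claim is false, so we do not prove it in that form. Corollary 5.2 is its exact replacement.
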